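# Short Proofs of the Hao–Duan Loss Formulas for Crowdsourcing from Biased Users: A Common-Interest Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform must rate a service from the reviews of users who secretly want the rating to be as high or as low as possible. For $N$ users whose two biases are equally likely, Hao and Duan found the platform's worst equilibrium loss by comparing utilities across sixteen symmetric deterministic strategy combinations. We derive their formula without this comparison. As in their proofs, the platform adapts its inference to any change of the users' strategies. The two bias classes then have a common interest, and the sign of one quantity determines all equilibria. One constant in their theorem, the maximum loss reduction, is incorrect as printed, and we prove the correct value. For a single user and finite chi-square divergences between the two state distributions, we also derive their optimal time-evolving mechanism from the Cauchy–Schwarz inequality.

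## I. Introduction

Platforms such as TripAdvisor and Waze depend on anonymous reports that they cannot check on arrival. Some reviewers want to inflate a rating and others want to depress it, and the platform cannot tell them apart. Hao and Duan [1] (with a preliminary version in [2]) asked how much can still be learned from such users. Their main theorem [1, Theorem 1] gives the platform's worst equilibrium loss in closed form and shows that it vanishes as users are added. Their second theorem [1, Theorem 2] gives an optimal truthful mechanism for one user over several periods.

The proof of the main theorem is an enumeration [1, Appendices B–D, which also draw on Appendix G]. It computes the platform's response and two expected utilities for each of sixteen strategy combinations. It then tests deviations by subtracting rational functions, leaving many cases to analogy. The second theorem is proved with Lagrange multipliers. We know of no proofs of these results other than the authors' own.

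The problem belongs to the literature on cheap talk [3], in particular with senders whose preferences do not depend on the state (e.g., [4], [5]). Boleslavsky and Lewis [6] derived an optimal multi-period mechanism for an adviser of known bias, which is the closest precursor of the mechanism in [1]. Our tools are classical. The fact that posteriors average to the prior underlies Bayesian persuasion [7]. Replacing all payoffs by one function is the idea of potential games [8]. The variance bound in Appendix E is due to Hammersley [9] and Chapman and Robbins [10]. The model, the equilibria and both loss formulas are due to [1].

Our contributions are the following.

- *A sign argument for the main theorem:* With equally likely biases and a platform that adapts to deviations, the two classes' utilities differ only by a constant. Their common gain is positive at exactly one entry in each row and column of the strategy table, so those entries are the equilibria. At each of them only one message profile is ambiguous, and its contribution is the whole loss.

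- *Two corrections to the statement:* The maximum loss reduction printed in [1, Theorem 1] is false, and we replace it by the true value (Remark 2). Also, the equilibrium claim needs the deviation test used in the proofs of [1], and fails if the platform's rule is held fixed (Remark 1). With that test, we prove every other assertion of the theorem for all $N\ge1$.

- *A direct derivation of the time-evolving mechanism:* Assuming that the two integrals in its formulas are finite, we obtain the mechanism, its loss and its uniqueness from one chain of two inequalities.

Section II sets up the model and Section III treats the benchmarks. Section IV presents the main theorem and Section V the time-evolving mechanism. Section VI extends the main theorem to deviations by individual users, and Section VII concludes. All proofs are in the appendices, and none uses a result of [1].

## II. System Model and Problem Formulation

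### A. System Model of Biased Users

A service has type $S\in\{L,H\}$ with probabilities $p_L=1-p_H$ and $p_H$. Given $S=j$, its state $\theta$ has density $\phi_j$, mean $\mu_j$ and finite variance $\sigma_j^2$. Both densities are positive on the same set $\Theta$. Write
$$d=\mu_H-\mu_L,\qquad \bar\mu=p_H\mu_H+p_L\mu_L .$$
We assume throughout that $0<p_H<1$ and $d>0$. If $p_H\in\{0,1\}$ or $d=0$, the platform already knows $\mu_S$ and has nothing to learn.

Each of $N\geq1$ users observes $S$ and has a private bias $b_i\in\{-,+\}$, identified with $\{-1,1\}$. As in [1, Theorem 1], the two biases are equally likely. The biases are independent of each other and of $(S,\theta)$. User $i$ sends a message $m_i\in\{L,H\}$, and the platform then chooses a rating $a\in\mathbb R$. User $i$ receives utility $b_ia$, and the platform pays cost $(a-\theta)^2$.

### B. Game Formulation

Following [1], all users of bias $b$ form a *class* and use the same deterministic strategy $m(\cdot|b):\{L,H\}\to\{L,H\}$. There are four strategies: blindly low, honest, blindly high and reversed. A *strategy combination* (SC) assigns one to each class. The platform's best response to a combination is the posterior mean
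$$a=E[\theta\mid m_1,\dots,m_N]=E[\mu_S\mid m_1,\dots,m_N], \tag{1}$$
and class $b$ has expected utility $\bar u(b)=b\,E[a\mid b_i=b]$.

**Definition 1.** *A strategy combination is an* equilibrium *if neither class $b$ can increase $\bar u(b)$ by changing its strategy, where the rating (1) is recomputed for the changed combination.*

**Remark 1.** These combinations are called perfect Bayesian equilibria (PBEs) in [1]. Definition 1 is the test applied in [1, Appendices B, C and G], where each combination is evaluated under its own best-response rating. The wording of [1, Definition 1] suggests instead that the platform's rule stays fixed during a deviation. The equilibrium claim is false under that reading. Blind messaging with the constant rating $\bar\mu$ is then an equilibrium, and its positive loss does not depend on $N$.

### C. Performance Metric: System Loss

Every rating in this paper is independent of the current state $\theta$ given $S$, so
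$$E(a-\theta)^2=p_H\sigma_H^2+p_L\sigma_L^2+E(a-\mu_S)^2 .$$
The first two terms are the cost of a platform that knows $S$. The *system loss* is the excess
$$\bar L=E(a-\mu_S)^2. \tag{2}$$
We write $\bar L_{Bayesian}$ for the largest system loss over all equilibria.

## III. Two Benchmark Schemes

Benchmark 1 of [1] is *majority voting*. Positively biased users send $H$ and negatively biased users send $L$. The rating $\bar a_1$ is $\mu_j$ if message $j$ has a strict majority, and $\bar\mu$ after a tie. Benchmark 2 is *blind abandoning*, in which the rating is always $\bar\mu$. Let $\bar L_1$ and $\bar L_2$ be the two system losses.

**Lemma 1.** *We have $\bar L_1>\bar L_2=p_Hp_Ld^2$.*

Appendix A contains the proof. The vote depends only on the biases, so it merely adds noise to the prior mean.

## IV. The Common-Interest Approach

### A. Reduction to a Common Gain

For any strategy combination, define the *gain*
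$$G=\tfrac12\big(E[a\mid b_i=+]-E[a\mid b_i=-]\big).$$
By (1), the two conditional means average to $E[a]=\bar\mu$. They therefore equal $\bar\mu+G$ and $\bar\mu-G$, and
$$\bar u(+)=G+\bar\mu,\qquad \bar u(-)=G-\bar\mu. \tag{3}$$
Thus both classes maximize $G$. Since the average rating is fixed, a higher rating when a user is positively biased means a lower one when he is negatively biased.

### B. The Platform's Best Response and the Sign of the Gain

A combination assigns a message $m(s|b)$ to each of four pairs $(s,b)$. If exactly three pairs send the same message, we call the fourth the *dissenter*.

**Lemma 2.** *If a combination has no dissenter, then $G=0$. Suppose it has a dissenter $(s,b)$. Let $s'$ be the type other than $s$, and let $z$ be the message of the other three pairs. Then the rating is $\mu_s$ unless all $N$ messages equal $z$, in which case it is*
$$a_0=\frac{2^{-N}p_s\mu_s+p_{s'}\mu_{s'}}{2^{-N}p_s+p_{s'}} . \tag{4}$$
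*Moreover, $G>0$ if the dissenter is $(H,+)$ or $(L,-)$, and $G<0$ for the other two dissenters.*

Appendix B contains the proof. A dissenting message reveals the service type, and revealing it pays exactly when the sender likes that type. Table I records the signs.

**TABLE I.** Sign of $G$. Rows are strategies of class $-$, and columns are strategies of class $+$.

| | Blindly low | Honest | Blindly high | Reversed |
|---|:-:|:-:|:-:|:-:|
| **Blindly low** | $0$ | $+$ (SC.1) | $0$ | $-$ |
| **Honest** | $-$ | $0$ | $+$ (SC.2) | $0$ |
| **Blindly high** | $0$ | $-$ | $0$ | $+$ (SC.3) |
| **Reversed** | $+$ (SC.4) | $0$ | $-$ | $0$ |

The dissenter is $(H,+)$ in SC.1 and SC.3, and $(L,-)$ in SC.2 and SC.4. With the ratings of Lemma 2, these four combinations are PBE.1–4 of [1, Table I].

### C. Equilibria and System Loss

**Proposition 1.** *For every $N\ge1$, the equilibria of Definition 1 are exactly SC.1–4.*

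Appendix C contains the proof, which uses only the signs in Table I. We can now state the main theorem.

**Theorem 1.** *For $N\geq1$ users with equally likely biases, the worst system loss over the equilibria of Definition 1 is*
$$\bar L_{Bayesian}=\max\left\{\frac{p_H(1-p_H)d^2}{p_H+2^N(1-p_H)},\ \frac{p_H(1-p_H)d^2}{1-(1-2^N)p_H}\right\}. \tag{5}$$
*It decreases strictly to $0$ as $N$ grows, and $\bar L_{Bayesian}<\bar L_2<\bar L_1$. The maximum loss reduction from benchmark 2 is*
$$\max_{p_H}\big(\bar L_2-\bar L_{Bayesian}\big)=\frac{d^2}{4}\cdot\frac{2^N-1}{2^N+1}. \tag{6}$$
*It is attained at $p_H=\frac12$ and increases with $N$.*

Appendix D contains the proof. The platform errs only when all users send $z$, and each additional user halves the chance that this happens under type $s$.

**Remark 2.** In place of (6), [1, Theorem 1] states the value
$$\frac{d^2}{8}\left(\frac{2^N\sqrt{2^N(2^N+8)}+3}{2^N-1}-2^N-5\right).$$
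At $N=1$ this equals $\frac{\sqrt5-1}{2}d^2$. That is impossible, because a reduction cannot exceed $\bar L_2\le d^2/4$. One error in the derivation is that, for $p_H\le\frac12$, [1, Appendix D] subtracts the first entry of (5), which is the smaller entry in that range. The other assertions of Theorem 1 are those of [1, Theorem 1].

## V. The Time-Evolving Commitment Mechanism

### A. Problem Formulation

Now let $N=1$ and fix a horizon $T\ge2$. The user reports a type once, in period $0$. Given $S$, the states $\theta_1,\dots,\theta_T$ are independent with density $\phi_S$. After report $j$, the platform is committed to the rating $a_j(h_{k-1})$ in period $k$, where $h_{k-1}=(\theta_1,\dots,\theta_{k-1})$. Utilities and costs are averaged over the periods.

To absorb the time average, draw $k$ uniformly from $\{1,\dots,T\}$ and put $h=h_{k-1}$. Let $E_j$ and $\operatorname{Var}_j$ denote mean and variance over this random history given $S=j$. Truthfulness requires that a lie should neither raise the expected rating, for bias $+$, nor lower it, for bias $-$. The four incentive constraints of [1] are therefore two equalities, and by (2) the platform solves
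$$\begin{aligned}\min_{a_L,a_H}\quad&p_LE_L(a_L-\mu_L)^2+p_HE_H(a_H-\mu_H)^2\\ \text{s.t.}\quad&E_La_L=E_La_H,\qquad E_Ha_L=E_Ha_H.\end{aligned} \tag{7}$$

### B. Optimal Mechanism and Its System Loss

Define
$$\Lambda(h_{k-1})=\prod_{l<k}\frac{\phi_H(\theta_l)}{\phi_L(\theta_l)},\qquad \alpha=\int_\Theta\frac{\phi_L^2}{\phi_H},\qquad \beta=\int_\Theta\frac{\phi_H^2}{\phi_L}.$$
We assume $\alpha,\beta<\infty$, as the formulas of [1] also require. The chi-square divergences $\alpha-1$ and $\beta-1$ are variances of nonconstant likelihood ratios, so they are positive. With $s_\alpha=\sum_{k=1}^T\alpha^{k-1}$ and $s_\beta=\sum_{k=1}^T\beta^{k-1}$, the following numbers are then positive:
$$A=\frac{s_\alpha}{T}-1,\quad B=\frac{s_\beta}{T}-1,\quad J=\Big(\frac{p_H}{A}+\frac{p_L}{B}\Big)^{-1},\quad R=\frac1{p_L}+J+\frac1{p_H}.$$

**Theorem 2.** *Let $N=1$, $T\ge2$ and $\alpha,\beta<\infty$. Up to null sets, problem (7) has the unique solution*
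$$a_L^*=\mu_L+wd>\mu_L,\qquad a_H^*=\mu_H-\frac{p_L}{p_H\Lambda}\,wd<\mu_H,$$
*where*
$$w(h)=\frac{J}{p_LR}\Big(\frac{p_H}{A}+\frac{p_L\Lambda(h)}{B}\Big).$$
*Its system loss per period is $\bar L_{evolving}=d^2/R<\bar L_2<\bar L_1$.*

Appendix E contains the proof. The three terms of $R$ correspond to three ways of absorbing the gap $d$: overrating a low type, letting the rating respond to the history, and underrating a high type.

This is [1, Theorem 2] in shorter notation. To compare them, put $D=p_LA+p_HB+p_Hp_LAB$, so that $J/R=p_Hp_LAB/D$. The denominator shared by the formulas in [1] is $-T^2D$, and the multipliers there are $\lambda_L=2p_Lp_H^2Bd/D$ and $\lambda_H=2p_L^2p_HAd/D$. Both statements thus give
$$w=\frac{p_H(p_HB+p_LA\Lambda)}{D},\qquad \bar L_{evolving}=\frac{p_Hp_L(p_LA+p_HB)\,d^2}{D}.$$

## VI. Extension to Deviations by Individual Users

Return to the $N$-user model of Section II. Definition 1 lets a whole class change its strategy at once, but the loss formula does not depend on this. Call a strategy combination *individually stable* if no user $i$ of either bias $b$ gains by changing only his own strategy $m_i(\cdot|b)$. The platform again recomputes (1), knowing whose strategy has changed.

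**Proposition 2.** *For every $N\ge1$, SC.1–4 are individually stable, and any other individually stable combination among the sixteen has zero loss. Hence the worst loss over individually stable combinations is again (5).*

Appendix F contains the proof. Given the other messages, each user faces the one-user game with a different prior, and the signs in Table I do not depend on the prior.

## VII. Conclusion

When the platform adapts to the users' strategies, oppositely biased users maximize the same quantity. For equally likely biases and symmetric deterministic strategies, its sign determines the equilibria of Hao and Duan, and one ambiguous message profile determines their loss. This proves their main theorem with its maximum-reduction constant corrected. Their time-evolving mechanism is the equality case of two Cauchy–Schwarz bounds.

A natural next question is the $N$-user game with unequally likely biases. There, pairing an honest class with a reversed one is informative, so the sizes of the gains may matter as well as their signs.

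## Appendix A: Proof of Lemma 1

By (2), $\bar L_2=\operatorname{Var}(\mu_S)=p_Hp_Ld^2$. The rating $\bar a_1$ is nonconstant and independent of $S$, so $\bar L_1=\bar L_2+E(\bar a_1-\bar\mu)^2>\bar L_2$. ∎

## Appendix B: Proof of Lemma 2

Count the types $s$ at which the classes disagree, meaning $m(s|+)\ne m(s|-)$. A dissenter exists exactly when this count is one.

*No disagreement.* The rating is a function of $S$ and hence independent of $b_i$. So $G=0$.

*Two disagreements.* Under either type, the messages are independent fair coin flips. The rating is therefore constant, and $G=0$.

*One disagreement, with dissenter $(s,b)$.* Any message other than $z$ reveals that $S=s$. The profile $(z,\dots,z)$ has probability $2^{-N}$ under $s$ and probability $1$ under $s'$. Bayes' rule gives (4), and in particular $\mu_L<a_0<\mu_H$.

Now change user $i$'s bias from $-b$ to $b$, keeping $S$ and the other biases fixed. The rating changes only if $S=s$ and all other users have bias $-b$. This event has positive probability, and on it the rating moves from $a_0$ to $\mu_s$. Hence $G$ has the sign of $b(\mu_s-a_0)$, which is positive for $(H,+)$ and $(L,-)$ and negative otherwise. ∎

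## Appendix C: Proof of Proposition 1

Every row and every column of Table I has exactly one positive entry. By (3), that entry is the unique best response of the class choosing within that row or column. So the mutual best responses are exactly the four positive entries. ∎

## Appendix D: Proof of Theorem 1

Take an equilibrium, with dissenter $(s,b)$. By Lemma 2, $a=\mu_S$ except at the profile $(z,\dots,z)$. This profile occurs together with $S=s$ with probability $x=2^{-N}p_s$, and together with $S=s'$ with probability $y=p_{s'}$. By (2) and (4), the loss is
$$x\Big(\frac{yd}{x+y}\Big)^2+y\Big(\frac{xd}{x+y}\Big)^2=\frac{xy\,d^2}{x+y}=\frac{\bar L_2}{1+(2^N-1)p_{s'}} .$$
By Proposition 1, both $s=H$ and $s=L$ occur, which proves (5). With $r=\min\{p_H,p_L\}$, this reads
$$\bar L_{Bayesian}=\frac{\bar L_2}{1+(2^N-1)r}.$$
The loss is thus below $\bar L_2$ and decreases strictly to $0$. Lemma 1 gives $\bar L_2<\bar L_1$. Finally,
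$$\bar L_2-\bar L_{Bayesian}=d^2\cdot r(1-r)\cdot\Big(1-\frac1{1+(2^N-1)r}\Big).$$
The last two factors are positive and increasing in $r\in(0,\frac12]$. The maximum is therefore at $r=\frac12$, where it equals (6), and it increases with $N$ because the last factor does. ∎

## Appendix E: Proof of Theorem 2

Independence of the states gives $\operatorname{Var}_L\Lambda=B$ and $\operatorname{Var}_H\Lambda^{-1}=A$. If $E_Lg^2<\infty$, then $E_Hg-E_Lg=\operatorname{Cov}_L(g,\Lambda)$. Cauchy–Schwarz, applied to this identity and to its counterpart with the types exchanged, gives the bounds of [9], [10]:
$$\operatorname{Var}_Lg\ge\frac{(E_Hg-E_Lg)^2}{B},\qquad \operatorname{Var}_Hg\ge\frac{(E_Hg-E_Lg)^2}{A}. \tag{8}$$
Equality holds exactly when $g$ is affine in $\Lambda$ for the first bound, and affine in $\Lambda^{-1}$ for the second.

Take a feasible pair for (7) with finite loss, and put $r_j=E_ja_L=E_ja_H$. The three gaps
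$$x=r_L-\mu_L,\qquad t=r_H-r_L,\qquad y=\mu_H-r_H$$
sum to $d$. By (8) and then Cauchy–Schwarz in $\mathbb R^3$, the loss satisfies
$$p_L(x^2+\operatorname{Var}_La_L)+p_H(y^2+\operatorname{Var}_Ha_H)\ \ge\ p_Lx^2+\frac{t^2}{J}+p_Hy^2\ \ge\ \frac{d^2}{R}.$$
The second inequality is tight exactly when $(x,t,y)=\frac dR\big(\frac1{p_L},J,\frac1{p_H}\big)$. The first is tight exactly when
$$a_L=r_L+\frac tB(\Lambda-1),\qquad a_H=r_H-\frac tA(\Lambda^{-1}-1).$$
Since $E_H\Lambda=1+B$ and $E_L\Lambda^{-1}=1+A$, both of these functions have mean $r_j$ under type $j$. With the above values of $x,t,y$, they are therefore feasible and form the unique minimizer.

Substituting $p_Lx=p_Hy=t\big(\frac{p_H}A+\frac{p_L}B\big)$ and $t=dJ/R$ gives
$$a_L-\mu_L=\frac t{p_L}\Big(\frac{p_H}A+\frac{p_L\Lambda}B\Big)=wd,\qquad \mu_H-a_H=\frac t{p_H}\Big(\frac{p_H}{A\Lambda}+\frac{p_L}B\Big)=\frac{p_L}{p_H\Lambda}\,wd,$$
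and both are positive. Lastly, $R>1/(p_Hp_L)$, so $d^2/R<\bar L_2<\bar L_1$ by Lemma 1. ∎

## Appendix F: Proof of Proposition 2

Fix a combination. Let $Y$ be the vector of messages of the users other than $i$, which is empty if $N=1$, and put $\pi=\Pr(S=H\mid Y)$. The law of $\pi$ does not depend on user $i$'s strategies. Given $Y$, his bias is still uniform and independent of $S$, so he faces the one-user game with prior $\pi$.

Let $G_1(\pi)$ be the gain of his two strategies in that game. It is zero if $\pi\in\{0,1\}$. Averaging (3) over $Y$ shows that his utility with bias $b$ is $b\bar\mu+E[G_1(\pi)]$.

Suppose that $0<\pi<1$ with positive probability. This holds in SC.1–4, because $Y=(z,\dots,z)$ is possible under both types. By Lemma 2, $E[G_1(\pi)]$ then has the signs of Table I as a function of user $i$'s two strategies. As in Appendix C, the combination is individually stable exactly when it is one of SC.1–4. In the remaining case, $Y$ determines $S$ and the loss is zero. ∎
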